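\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\n}{\mathbf n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title[Strong solvability of two-ray spiders]{Strong solvability of two-ray spider diffusions with a drift depending on their own local time: a log-log criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article asks whether a spider diffusion with two rays and unit diffusion coefficient is a function of its driving Brownian motion, when its drift depends on its own local time $L$ at the vertex. We prove that the weakly well-posed equation $dX_t=dW_t+L_t\,dt$ has {\it no strong solution}. More generally, let $c\ge0$ be bounded, Lipschitz and nondecreasing, let $\phi\in\mathcal C^2_b$ be non-constant, and let $|\beta|<1$. Then the equation $dX=dW+c(|X|)\phi(L)\,dt+\beta\,dL$, $L_0=0$, has a strong solution if and only if $\beta\neq0$ or $\int_0^1\log^+\log^+(1/c(x))\,dx=\infty$. For arbitrary bounded Lipschitz drifts on the two rays, we obtain pathwise uniqueness whenever the skewness $\beta(t,l)$ is Lipschitz, bounded away from $\pm1$ and nowhere zero. We conclude with a drift control problem having a quadratic cost and a smooth terminal reward $G(L_T)$: it admits an optimal control adapted to the noise if and only if $G$ is affine.
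\end{abstract}
\maketitle

{\small\noindent\textbf{Key words:} Spider diffusion, local time, strong solution, pathwise uniqueness, excursion theory, local-time Kirchhoff condition.\\
\textbf{MSC2020 subject classifications:} 60H10, 60J55, 60J60, 93E20.}

\section{Introduction}

\subsection{General introduction:}
Martinez and Ohavi \cite{MO,MO2} constructed Walsh spider diffusions in which all the coefficients may depend on the local time at the vertex, and proved uniqueness in law for Lipschitz data. Ohavi \cite{O} developed a theory of scattering control for these processes. That theory is set in the weak formulation. The reason given is Tsirelson's theorem \cite{T97}: a spider with three rays or more does not live in a Brownian filtration.

This obstruction says nothing about two rays. The network is then the real line, and for unit diffusion coefficient the spider solves
\begin{equation}\label{E}
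dX_t=dW_t+b(t,X_t,L_t)\,dt+\beta(t,L_t)\,dL_t ,
\end{equation}
where $L$ is the symmetric local time of $X$ at $0$ and $\big(\frac{1+\beta}2,\frac{1-\beta}2\big)$ is the spinning measure. We say that the vertex is {\it transparent} where $\beta=0$. Since the noise is additive and the data are Lipschitz, one could expect $X$ to be a function of $W$.

Our goal is: \textbf{to decide when the two-ray spider \eqref{E} is determined by its noise, and whether optimal controls can then be chosen adapted to this noise.}

The expectation above fails in the simplest case. The equation
\begin{equation}\label{simple}
X_t=W_t+\int_0^tL_u\,du
\end{equation}
has no strong solution. The failure is not due to a singular initial time: it occurs from every starting position, once the process reaches the vertex. Two things restore strong solvability. One is scattering, since any nowhere vanishing $\beta$, however small, gives pathwise uniqueness. The other is an extremely fast decay of the sensitivity $\partial_lb$ near the vertex. If $|\partial_lb|$ behaves like a nondecreasing function $c(|x|)$, in the sense of assumption $(\mathcal N)$ below, the threshold is the convergence of
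$$\int_{0}\log^+\log^+\frac1{c(x)}\,dx .$$

Here is the heuristic picture at a transparent vertex. Take two solutions with the same noise, and put $D=X-X'$ and $V=L-L'$. Brownian local time is only $\frac12$-H\"older in space, so a gap $D$ produces a gap $V$ of order $|D|^{1/2}$. An excursion of height $x$ then produces a new gap $D$ of order $x^2c(x)|V|$. Thus $\log\log(1/|D|)$ drops by a fixed amount at each sufficiently high excursion. The integral above measures the local time needed to come down from infinity.

A proof must show that the many smaller excursions do not undo this gain, and that the two solutions do not merge. The first point comes from the scaling of It\^o's measure and the borderline identity $\int_0^\infty\log|1-s^2|\,s^{-2}ds=0$. The second comes from time reversal: given the noise, the dynamics of $(X,L)$ compresses area at most by a locally bounded factor.

\subsection{Review of literature:}
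For $b=0$, strong solvability of \eqref{E} is due to Harrison and Shepp \cite{HS} when $\beta$ is constant, and to Barlow, Burdzy, Kaspi and Mandelbaum \cite{BBKM} when $\beta=\beta(l)$. Drifts that do not involve the local time were treated by Zvonkin \cite{Z} and Le Gall \cite{LG}. Our Lemma \ref{lem:L1} adapts their changes of scale. Drifts $b(L)$ at a {\it reflecting} barrier are the inert drifts of Knight \cite{Kn} and White \cite{Wh}. There the Skorokhod map gives a pathwise construction. For \eqref{E} itself, the results of \cite{MO,MO2} concern laws only. The model of \cite{NRW} is different, as it uses the local time at the current position.

The first bounded drift without a strong solution was built by Tsirelson \cite{T75}. It reads the past of the path along a sequence of times decreasing to $0$. Barlow \cite{Ba} and Bass \cite{Bass} gave one-dimensional examples with irregular or degenerate diffusion coefficients. Cox and Robinson \cite{CR} found degenerate planar examples arising in martingale control. For additive noise, Hess-Childs and Rowan \cite{HR} and Luo and Zhao \cite{LZ} recently constructed weakly well-posed equations without strong solutions, using time-dependent drifts in dimension at least two that are singular at the initial time. In contrast, \eqref{simple} is autonomous, has a single noise, and its drift is linear in the Markov state $(X,L)$.

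We use several known ideas. Our heuristic is close to the non-uniqueness for $\ddot D=|D|^\alpha\dot B$ proved in \cite{GLMNS}. Conditionally independent copies, and the principle that incompressibility opposes coalescence, come from the theory of stochastic flows \cite{LJR}. The control problem of Section \ref{sec:control} is a case of the Bou\'e--Dupuis formula \cite{BD}, and \"Ust\"unel \cite{U} related attainment in that formula to strong solvability.

\subsection{Organization of the paper}
Section \ref{sec:main} contains the assumptions and the statements. The two uniqueness theorems are proved in Section \ref{sec:uniq}. In Section \ref{sec:sep} we show that two distinct solutions cannot stay close near a transparent vertex. In Section \ref{sec:non} we exclude merging and deduce the absence of strong solutions. Section \ref{sec:control} treats the control problem. Two elementary tools are proved in the Appendix.

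\section{Formulation of the problem and main results}\label{sec:main}

\subsection{Notations and definitions}
Fix $T>0$. The data are $b:[0,T]\times\R\times[0,\infty)\to\R$ and $\beta:[0,T]\times[0,\infty)\to\R$. When convenient we extend them to $l<0$ by their values at $l=0$. The following is the standing assumption of \cite{MO,O}, written for two rays and unit diffusion coefficient.

\medskip
\centerline{\textbf{Assumption $(\mathcal H)$}}
\noindent There are $\mu>0$ and $\kappa\ge1$ such that:

\noindent$(\mathbf A)$ $|\beta|\le1-2\mu$, and $\beta$ is $\kappa$-Lipschitz in each variable;

\noindent$(\mathbf R)$ $|b|\le\kappa$, and $b$ is $\kappa$-Lipschitz in each variable on $\{x>0\}$ and on $\{x<0\}$.
\medskip

The drift may jump at $x=0$, and its value there plays no role. A {\it solution} from $(t_0,x_0,l_0)$ is a continuous adapted process $Z=(X,L)$, on a filtered space carrying a Brownian motion $W$, such that $X_{t_0}=x_0$,
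$$L_t=l_0+\lim_{\eps\downarrow0}\frac1{2\eps}\int_{t_0}^t\1_{\{|X_u|\le\eps\}}\,du,$$
and \eqref{E} holds on $[t_0,T]$. It is {\it strong} if it is adapted to the augmented filtration of $W-W_{t_0}$. With $\sgn0=0$, Tanaka's formula reads
\begin{equation}\label{tanaka}
d|X|=\sgn(X)\big(dW+b(t,X,L)\,dt\big)+dL .
\end{equation}

Under $(\mathcal H)$ a solution exists and is unique in law \cite[Theorem 3.1 and equation (2)]{MO}. When $\beta\equiv0$ this is just Girsanov's theorem. By the Yamada--Watanabe theorem, in the general form of \cite{Ku}, pathwise uniqueness then implies that every solution is strong. We also use the usual coupling from that theorem: two solutions can be realized with the same $W$ and conditionally independent given $W$, and $W$ remains a Brownian motion in the joint filtration.

For two solutions $Z,Z'$ with the same noise we always write
$$D=X-X',\qquad V=L-L'.$$
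Under $(\mathcal H)$, for almost every $t$,
\begin{equation}\label{bdiff}
|b(t,X,L)-b(t,X',L')|\le\kappa\big(|D|+|V|\big)+2\kappa\1_{\{XX'<0\}} .
\end{equation}
A {\it profile} is a continuous nondecreasing function $c:[0,r_0]\to[0,\infty)$, where $r_0>0$. We set
$$\mathcal I(c)=\int_0^{r_0}\log^+\log^+\frac1{c(x)}\,dx\in[0,\infty].$$
Finiteness of $\mathcal I(c)$ is unaffected by reducing $r_0$ or by multiplying $c$ by a positive constant. The letter $C$ denotes constants depending only on the data.

\subsection{Main results}

\begin{Theorem}\label{th:skew}\textbf{A scattering vertex:}
Assume $(\mathcal H)$, and that $\beta$ has no zero. Then, from every initial condition, pathwise uniqueness holds and the solution is strong.
\end{Theorem}

\begin{Theorem}\label{th:div}\textbf{A transparent vertex, divergent integral:}
Assume $(\mathcal H)$ and $\beta\equiv0$. Suppose that, for a profile $c$ with $\mathcal I(c)=\infty$,
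$$|b(t,x,l)-b(t,x,l')|\le c(|x|)\,|l-l'|\qquad\text{for all }t,l,l'\text{ and }0<|x|\le r_0 .$$
Then, from every initial condition, pathwise uniqueness holds and the solution is strong.
\end{Theorem}

The converse needs only a local assumption.

\medskip
\centerline{\textbf{Assumption $(\mathcal N)$}}
\noindent There are $0\le t_1<t_2\le T$, $0\le l_1<l_2$, two profiles $c_\pm$ on $[0,r_0]$, and two Lipschitz functions $m_\pm$ without zeros on $[t_1,t_2]\times[0,r_0]\times[l_1,l_2]$, such that for $t\in[t_1,t_2]$, $l\in[l_1,l_2]$ and $0<x\le r_0$,
$$\beta(t,l)=0,\qquad \partial_lb(t,\pm x,l)=c_\pm(x)\,m_\pm(t,x,l).$$
Moreover, at least one of $\mathcal I(c_+)$ and $\mathcal I(c_-)$ is finite.
\medskip

\begin{Theorem}\label{th:non}\textbf{A transparent vertex, convergent integral:}
Assume $(\mathcal H)$ and $(\mathcal N)$.

\noindent a) For every $x_0\in\R$ and $l_0\in[0,l_2)$, equation \eqref{E} has no strong solution from $(0,x_0,l_0)$, and pathwise uniqueness fails.

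\noindent b) Suppose also that $\beta\equiv0$, and let $(t_0,l_0)\in[t_1,t_2)\times[l_1,l_2)$. Let $Z,Z'$ be solutions from $(t_0,0,l_0)$ that are conditionally independent given $W$. Then almost surely they coincide on no interval $[t_0,t_0+h]$, $h>0$. Equivalently, for each $h>0$ the conditional law of $X|_{[t_0,t_0+h]}$ given $W$ has almost surely no atom.
\end{Theorem}

Together, these theorems give necessary and sufficient conditions.

\begin{Corollary}\label{cor}
Let $\beta\in(-1,1)$ be constant, and start from $(0,x_0,0)$.

\noindent a) Let $b=c(|x|)\phi(l)$, where $c\ge0$ is bounded, Lipschitz and nondecreasing, and $\phi\in\mathcal C^2_b([0,\infty))$ is not constant. A strong solution exists if and only if $\beta\ne0$ or $\mathcal I(c)=\infty$.

\noindent b) Assume $(\mathcal H)$, and that both functions $b(t,\pm x,l)$, $x>0$, extend real-analytically to a neighborhood of $(0,T)\times[0,\infty)\times(0,\infty)$. A strong solution exists if and only if $\beta\ne0$ or neither function depends on $l$.

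\noindent c) Equation \eqref{simple} has a weak solution, unique in law, but no strong solution on any interval $[0,T]$.
\end{Corollary}

For example, take $\beta=0$ and the $\mathcal C^\infty$ drift $b=\exp(-e^{|x|^{-p}})\tanh l$, with $p>0$. A strong solution exists exactly when $p\ge1$.

Our last result concerns control. Let $G\in\mathcal C^3([0,\infty))$ have bounded derivatives of orders one to three, and let $M\ge\sup|G'|$. For a progressively measurable process $a$ with values in $[-M,M]$, put
$$X_t=x_0+W_t+\int_0^ta_u\,du,\qquad J(a)=\E\Big[G(L_T)-\frac12\int_0^Ta_u^2\,du\Big],$$
where $L$ is the local time of $X$ at $0$ and $L_0=0$. This is a problem of the type studied in \cite{O}, with two rays and spinning measure $(\frac12,\frac12)$. A {\it weak control} may live on any filtered space carrying $W$. A {\it strong control} is adapted to the filtration of $W$.

\begin{Theorem}\label{th:control}\textbf{Optimal controls and the noise:}
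The suprema of $J$ over weak controls and over strong controls are equal, and the first is attained. The second is attained if and only if $G$ is affine.
\end{Theorem}

\begin{Remark}
We do not treat a skewness that has zeros but vanishes on no rectangle. Also, Theorem \ref{th:non} concerns the driving motion $W$. It leaves open whether some other Brownian motion generates the filtration of $X$.
\end{Remark}

\section{Pathwise uniqueness}\label{sec:uniq}

In this section $Z$ and $Z'$ have the same noise and the same initial condition. We may take $t_0=0$.

\subsection{An estimate on the distance between two solutions}

\begin{Lemma}\label{lem:L1}
Assume $(\mathcal H)$ and write $\beta_t=\beta(t,L_t)$. There are a continuous semimartingale $\Psi$ with $\mu|D|\le\Psi\le2|D|$, and a martingale $\mathcal M$, such that
\begin{align*}
d\Psi+\1_{\{XX'<0\}}dt\le{}& d\mathcal M+C|D|\big(dt+|d\beta_t|\big)+2|b(t,X,L)-b(t,X,L')|\,dt\\
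&+|\beta(t,L)-\beta(t,L')|\,dL' .
\end{align*}
\end{Lemma}

\begin{proof}
Let $\varphi'(x)=\mu(1-e^{-k|x|})$ with $\mu k=4\kappa+1$, and let $w_t(x)=1-\beta_t\sgn x-\varphi'(x)\in[\mu,2]$. Put
$$N=\int_{X'}^Xw_t(x)\,dx=D-\beta_t\big(|X|-|X'|\big)-\big(\varphi(X)-\varphi(X')\big),\qquad\Psi=\sgn(D)N .$$
Set $q_t(x)=w_t(x)b(t,x,L')-\frac12\varphi''(x)$. Since $\varphi'(0)=0$, It\^o's formula and \eqref{tanaka} give
\begin{align*}
dN={}&\big(w_t(X)-w_t(X')\big)dW+\big(q_t(X)-q_t(X')\big)dt\\
&+w_t(X)\big(b(t,X,L)-b(t,X,L')\big)dt\\
&+\big(\beta(t,L)-\beta(t,L')\big)dL'-\big(|X|-|X'|\big)d\beta_t .
\end{align*}
The function $q_t$ is $C$-Lipschitz on each half-line, and $q_t(0+)-q_t(0-)\le4\kappa-\mu k=-1$. Hence, for almost every $t$,
$$\sgn(D)\big(q_t(X)-q_t(X')\big)\le C|D|-\1_{\{XX'<0\}}.$$
Finally $D$ has finite variation, so $d\Psi=\sgn(D)\,dN$ by Lemma \ref{lem:sign}.
\end{proof}

\subsection{Proof of Theorem \ref{th:skew}}
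\begin{proof}
Stop both solutions when $L\vee L'$ reaches an arbitrary level $k$, and let the constants depend on $k$. On $[0,T]\times[0,k]$ the function $\beta$ has constant sign and $|\beta|\ge\beta_0>0$. Put
$$F(t,l)=\int_{l_0}^l\beta(t,\lambda)\,d\lambda,\qquad R_t=\int_0^t\big(|D|+|V|+\1_{\{XX'<0\}}\big)du .$$
The chain rule, applied first to smooth approximations of $\beta$, gives
$$\Big|F(t,L_t)-F(t,L'_t)-\int_0^t\beta(u,L)\,dL+\int_0^t\beta(u,L')\,dL'\Big|\le\kappa\int_0^t|V|\,du .$$
Subtracting the two equations \eqref{E} and using \eqref{bdiff}, we obtain
$$\beta_0|V_t|\le|F(t,L_t)-F(t,L'_t)|\le|D_t|+CR_t .$$
Thus $\Xi=\Psi+R$ satisfies $|D|+|V|\le C\Xi$. With $A_t=t+L_t+L'_t$, Lemma \ref{lem:L1} yields $d\Xi\le d\mathcal M+C\Xi\,dA$. So $e^{-CA}\Xi$ is a nonnegative supermartingale starting from $0$, and it vanishes.
\end{proof}

\subsection{Proof of Theorem \ref{th:div}}
\begin{proof}
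Let $\eps_n=\exp(-5^n)$ and $\delta_n=\sup\{x\le r_0:c(x)\le\eps_n\}$. Then
$$\sum_n\delta_n=\int_0^{r_0}\#\big\{n:5^n\le\log(1/c(x))\big\}\,dx=\infty .$$
For a stopping time $\theta\le T$ put $u(\theta)=\E[|D_\theta|+|V_\theta|]$. By \eqref{tanaka}, $u\le C$. Fix a large integer $m$ and set $\rho_m=0$. For $n=m,m-1,\dots$ define the following times, all truncated at $T$:
\begin{gather*}
\sigma_n=\inf\{t\ge\rho_n:|X_t|\ge\delta_n\},\qquad\sigma'_n=\inf\{t\ge\sigma_n:X_tX'_t\le0\},\\
\rho_{n-1}=\inf\{t\ge\sigma_n:X_t=0\}.
\end{gather*}

\textbf{Step 1: one cycle.} On $(\rho_n,\sigma_n)$ we have $|b(t,X,L)-b(t,X,L')|\le\eps_n|V|$ almost everywhere. Multiplying the inequality of Lemma \ref{lem:L1} by $e^{-Ct}$, with $C$ large, we get
$$\E\Big[|D_{\sigma_n}|+\int_{\rho_n}^{\sigma_n}\big(|D|+\1_{\{XX'<0\}}\big)dt\Big]\le C\big(u(\rho_n)+\eps_n\big).$$
Now subtract the formulas \eqref{tanaka} for $X$ and $X'$. The resulting martingale has bracket $4\int\1_{\{XX'<0\}}dt$, so $u(\sigma_n)\le C(u(\rho_n)+\eps_n)^{1/2}$.

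On $(\sigma_n,\sigma'_n)$ the process $V$ is constant and $|\dot D|\le\kappa(|D|+|V|)$. Hence $u(\sigma'_n)\le Cu(\sigma_n)$.

If $\sigma'_n<T$, then $|X_{\sigma'_n}|\le|D_{\sigma'_n}|$. For a Brownian motion with drift bounded by $\kappa$ and started from $x$, the hitting time of $0$, truncated at $T$, has mean at most $C|x|$. (Apply It\^o's formula to $1-e^{-4\kappa|x|}$ until $|x|$ leaves $(0,1)$.) Thus $\E[\rho_{n-1}-\sigma'_n]\le Cu(\sigma'_n)$. On $[\sigma'_n,\rho_{n-1}]$, $L$ is constant and $|\dot D|\le2\kappa$. By \eqref{tanaka}, the mean increment of $L'$ there is at most $Cu(\sigma'_n)^{1/2}$. Altogether,
$$u(\rho_{n-1})\le C_0\big(u(\rho_n)+\eps_n\big)^{1/4},$$
with $C_0$ independent of $n$ and $m$.

\textbf{Step 2: conclusion.} There is $n_0$ such that $C_0(2\eps_n)^{1/4}\le\eps_n^{1/5}=\eps_{n-1}$ for $n>n_0$. As $u(\rho_m)=0$, we obtain $u(\rho_k)\le\eps_k$ for $n_0\le k\le m$.

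The times $\rho_n$ depend only on $X$, whose law is equivalent to Wiener measure. For Brownian motion, the local times gained during the untruncated cycles $n=m-1,\dots,k+1$ are independent exponential variables with means $\delta_n$. Their sum tends to infinity in probability as $m\to\infty$. Therefore $\P(\rho_k<T)\to0$ for fixed $k$, and $\P(|D_T|>\eps_k^{1/2})\le\eps_k^{1/2}$. Letting $k\to\infty$ gives $D_T=0$. The same argument applies to every smaller horizon.
\end{proof}

\section{Separation of two solutions at a transparent vertex}\label{sec:sep}

We work under the assumptions of Theorem \ref{th:non} b). After shifting time, changing $X$ into $-X$ if necessary, and rescaling $m_\pm$, we may assume
$$t_0=0,\qquad\mathcal I(c_+)<\infty,\qquad c_\pm\le1.$$
We extend $c_\pm$ as constants beyond $r_0$. We also let $W$ run for all times, with $b=0$ after $T$.

Choose $\kappa_1\ge1$ such that, on the domain of $m_\pm$ and for $s\le1$,
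\begin{equation}\label{kappa1}
\Big|e^p\,\frac{m_\pm(t',x,l)}{m_\pm(t,0,l)}-1\Big|\le\kappa_1s\qquad\text{if }|t'-t|\le s^2,\ x\le s,\ |p|\le\kappa s^2 .
\end{equation}
Then fix $s_1>0$ with $s_1\le r_0$, $s_1^2\le t_2$, $l_0+2s_1\le l_2$ and $\kappa_1s_1\le\frac14$.

Let $\eta\in(0,s_1)$ be small. Let $Z$ start from $(0,l_0)$ and $Z'$ from $(x',l')$, where $l'\ge l_0$ and $|x'|+l'-l_0<\eta$. Both are driven by $W$. Define
$$\tau=\inf\big\{t:\ t\ge s_1^2,\ \text{or }|X_t|\ge s_1,\ \text{or }L_t\ge l_0+s_1,\ \text{or }|D_t|+|V_t|\ge\eta\big\}.$$
Up to $\tau$, both $L$ and $L'$ stay in $[l_1,l_2]$. The constants below may depend on $s_1$, but not on $\eta$ or $(x',l')$.

\subsection{The common excursions}
Put $Y^+=(X\wedge X')^+$ and $Y^-=(X\vee X')^-$. The excursion intervals of $Y^+$ and $Y^-$ are the components of $\{XX'>0\}$, and $L,L'$ are both constant on each of them.

Since $D$ is Lipschitz in time, $X\wedge X'$ and $X\vee X'$ are of the form $W$ plus a drift bounded by $\kappa$. Let $\bar b$ be the drift of $X\wedge X'$ on $\{Y^+>0\}$, the drift of $X\vee X'$ on $\{Y^->0\}$, and $0$ elsewhere. Let $\Q$ be the equivalent measure under which $B=W+\int\bar b\,dt$ is a Brownian motion. Tanaka's formula gives
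\begin{equation}\label{Y}
dY^\pm=\pm\1_{\{Y^\pm>0\}}dB+dK^\pm,\qquad Y_0^\pm=K_0^\pm=0,
\end{equation}
where $2K^+$ and $2K^-$ are the local times at $0$ of $X\wedge X'$ and $X\vee X'$. All drifts being bounded, for every event $E$ and every $r>0$ we have
\begin{equation}\label{basic}
\P(E)\le C\,\Q(E)^{1/2},\qquad\E^\Q K^\pm_\tau\le s_1,\qquad\E^\Q\int_0^\tau\1_{\{|X_t|\le r\}}dt\le Cr .
\end{equation}

Let $\n$ be It\^o's measure of positive Brownian excursions, normalized by $\n(\sup e>r)=1/r$. In the clock $\int\1_{\{Y^\pm>0\}}dt$, the process $Y^\pm$ is a reflecting Brownian motion of the time-changed filtration, with regulator $K^\pm$. Its excursions, indexed by $K^\pm$, therefore form a Poisson point process with intensity $\n$, relative to the filtration taken at the inverse of $K^\pm$. The compensation formula \cite[Chapter XII]{RY} gives, for predictable $F\ge0$,
\begin{equation}\label{master}
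\E^\Q\sum_tF_t(e^\pm_t)=\E^\Q\int_0^\infty\n(F_t)\,dK^\pm_t .
\end{equation}
The sum is over the starting times $t$ of the excursions $e_t^\pm$ of $Y^\pm$.

For an excursion $e$ of length $\zeta$, define its {\it size} $s(e)=\max(\sup e,\zeta^{1/2})$ and its dilations $e^s(u)=s\,e(u/s^2)$. By Brownian scaling there is a finite nonzero measure $\hat\n$, on excursions of size $1$, such that
\begin{equation}\label{polar}
\n(F)=\int\hat\n(d\hat e)\int_0^\infty F(\hat e^{\,s})\,\frac{ds}{s^2}.
\end{equation}
Fix $\theta\in(0,1)$ such that $\hat\n(E_0)>0$, where $E_0$ is the set of those $\hat e$ that spend time at least $\theta$ above the level $\theta$.

\subsection{A Lyapunov function}
For small $u,r>0$ define
$$\delta(u)=u^{1/30}+\theta^{-1}\inf\{x:c_+(x)\ge u^{1/30}\},$$
$$\gamma(u)=\frac{\delta(u)}{\log(1/u)},\qquad g(r)=\int_0^r\gamma(u)\,\frac{du}u .$$
The functions $\delta$ and $\gamma$ are nondecreasing. Since $c_+>0$ on $(0,r_0]$, we have $\delta(0+)=0$.

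The function $g$ is finite, so that $g(0+)=g(0)=0$. Indeed, substitute $u^{1/30}=\exp(-e^p)$. Then $du/(u\log(1/u))=-dp$, and the infimum above is the measure of $\{x:\log^+\log^+(1/c_+(x))>p\}$. Its integral over $p>0$ is $\mathcal I(c_+)<\infty$.

Let $c_0=\log\frac{10}9-\frac1{10}>0$. For $0<r\le\eta$ and $0\le qr\le\eta$ we claim that
\begin{equation}\label{convex}
g(qr)-g(r)\ge\max\big(-g(r),\ \gamma(r)\log q\big)+c_0\,\delta(r)\1_{\{q\ge r^{-1/10}\}} .
\end{equation}
Without the last term, this holds because $g\ge0$ and $\gamma$ is nondecreasing. If $q\ge r^{-1/10}$, then
$$g(qr)-g(r)-\gamma(r)\log q\ge\delta(r)\int_r^{r^{9/10}}\Big(\frac1{\log(1/u)}-\frac1{\log(1/r)}\Big)\frac{du}u=c_0\,\delta(r).$$

\subsection{The separation estimate}

\begin{Proposition}\label{pr:sep}
For all sufficiently small $\eta$,
$$\E^\Q\int_0^\tau\1_{\{D\neq0\}}\,dK^+\le\omega(\eta):=C\big(g(2\eta)+\delta(\eta)+\eta^{1/4}\big).$$
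\end{Proposition}

\begin{proof}
\textbf{Step 1: the effect of one excursion.} Consider an excursion $e$ of $Y^\pm$ on an interval $(t,t+\zeta)\subset[0,\tau]$. Its size $s$ is at most $s_1$. At time $t+u$, one of $X,X'$ equals $\pm e_u$, and the other lies on the same ray at distance $|D|$. Hence
$$\dot D_{t+u}=\alpha_uD_{t+u}+c_\pm(e_u)\int_{L'_t}^{L_t}m_\pm(t+u,e_u,l)\,dl,\qquad|\alpha_u|\le\kappa .$$
Put
$$v^\pm_t=\int_{L'_t}^{L_t}m_\pm(t,0,l)\,dl,\qquad A^\pm(e)=\int_0^\zeta c_\pm(e_u)\,du .$$
Since $m_\pm$ has constant sign, $C^{-1}|V_t|\le|v_t^\pm|\le C|V_t|$. By variation of constants and \eqref{kappa1},
$$D_{t+\zeta}=e^{\int_0^\zeta\alpha}\big(D_t+(1+\rho)\,v^\pm_tA^\pm(e)\big),\qquad|\rho|\le\kappa_1s .$$
So, if $r=|D_t|>0$, we have $|D_{t+\zeta}|\ge qr$, where
\begin{equation}\label{q}
q=e^{-\kappa s^2}\big(|1-y|-\kappa_1sy\big)^+,\qquad y=|v^\pm_t|A^\pm(e)/r .
\end{equation}

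For any $t\le\tau$ with $r=|D_t|>0$, and any excursion $e$ of size $s\le s_1$, let $\Theta^\pm_t(e)$ be the right side of \eqref{convex}, with $q$ given by \eqref{q}. Set $\Theta_t^\pm(e)=0$ if $s>s_1$. We have shown that, for the excursions completed before $\tau$,
\begin{equation}\label{incr}
g(|D_{t+\zeta}|)-g(|D_t|)\ge\Theta^\pm_t(e^\pm_t).
\end{equation}
As $y\le Cs^2/r$, we always have $\Theta^\pm_t\le C\delta(\eta)$. For the same reason, $|\Theta^\pm_t|\le C_\eps s^2\1_{\{s\le s_1\}}$ when $r\ge\eps$, and this bound is $\n$-integrable.

\textbf{Step 2: the mean effect.} Fix $\hat e$ in \eqref{polar}. Along $e=\hat e^{\,s}$, the ratio $y/s^2$ is nondecreasing in $s$, because $c_\pm$ is nondecreasing. It is bounded by $C/r$. Lemma \ref{lem:log} gives
$$\int_0^{s_1}\max\big(-g(r),\gamma(r)\log q\big)\frac{ds}{s^2}\ge-C\big(g(r)+\gamma(r)\log(1/r)\big)\ge-C\big(g(\eta)+\delta(\eta)\big).$$
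Suppose now that $|V_t|>r^{3/4}$, that $\hat e\in E_0$ and that $\delta(r)\le s\le s_1$. Then
$$A^+(\hat e^{\,s})\ge\theta s^2c_+(\theta s)\ge\theta r^{1/10},$$
so $y\ge C^{-1}r^{-3/20}$. For small $\eta$ this implies $q\ge r^{-1/10}$. For small $\eta$ we also have $\delta(r)\le s_1/2$, so these excursions have $\n$-measure at least $\hat\n(E_0)/(2\delta(r))$. With $c_1=c_0\hat\n(E_0)/2$, we conclude that
\begin{equation}\label{mean}
\begin{aligned}
\n(\Theta^-_t)&\ge-C\big(g(\eta)+\delta(\eta)\big),\\
\n(\Theta^+_t)&\ge c_1\1_{\{|V_t|>|D_t|^{3/4}\}}-C\big(g(\eta)+\delta(\eta)\big).
\end{aligned}
\end{equation}

\textbf{Step 3: the times at which $|V|>|D|^{3/4}$.} Let $0<\eps<\eta$. The function $t\mapsto g(|D_t|\vee\eps)$ is Lipschitz on $[0,\tau]$, with values in $[0,g(\eta)]$. Its total increment is the sum of its increments over the excursion intervals and of the integral of its derivative over $\{XX'\le0\}$.

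On $\{XX'\le0\}$ we have $|X|\le|D|$. Since $|\dot D|\le2\kappa$, the derivative is bounded there in absolute value by
$$4\kappa\int_{|D|}^{2|D|}\gamma(u)\frac{du}{u^2}\le4\kappa\int_0^{2\eta}\1_{\{|X|\le u\}}\gamma(u)\frac{du}{u^2}.$$
By \eqref{basic}, the expected time integral of this bound is at most $Cg(2\eta)$.

A completed excursion that starts with $|D_t|\le\eps$ contributes a nonnegative increment. One that starts with $|D_t|>\eps$ contributes at least $\Theta^\pm_t(e^\pm_t)$, by \eqref{incr}. At most one excursion is unfinished at $\tau$. It contributes at least $-g(\eta)$, while its $\Theta$ is at most $C\delta(\eta)$. Therefore
$$\E^\Q\sum_\pm\sum_{t\le\tau}\1_{\{|D_t|>\eps\}}\Theta^\pm_t(e^\pm_t)\le C\big(g(2\eta)+\delta(\eta)\big).$$
The integrability noted in Step 1 allows us to use \eqref{master}. Applying \eqref{mean} and \eqref{basic}, and letting $\eps\downarrow0$, we get
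\begin{equation}\label{large}
\E^\Q\int_0^\tau\1_{\{D\ne0,\ |V|>|D|^{3/4}\}}\,dK^+\le C\big(g(2\eta)+\delta(\eta)\big).
\end{equation}

\textbf{Step 4: the remaining times.} Let $N=X^+-X'^+$, so that $|N|\le|D|$. By Tanaka's formula and \eqref{bdiff},
\begin{gather*}
dN=\tfrac12dV+\big(\1_{\{X>0\}}-\1_{\{X'>0\}}\big)dB+\nu\,dt,\\
|\nu|+|\dot D|\le C\big(|D|+|V|+\1_{\{XX'\le0\}}\big).
\end{gather*}
On $\{D>0\}$ we have $2dK^+=dL'$; there $N=0$ when $X=0$, and $N=D$ when $X'=0$. On $\{D<0\}$ we have $2dK^+=dL$; there $N=D$ when $X=0$, and $N=0$ when $X'=0$. In all cases,
\begin{equation}\label{NdV}
N\,dV=-2|D|\,dK^+ .
\end{equation}

Take $\chi\in\mathcal C_c^\infty(\R)$ with $\chi''=1$ on $[-1,1]$. Take a smooth nondecreasing $\psi$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Set
$$h(D,V)=\psi(|D|/\eps)\,|D|^{1/2}\chi\big(V/|D|^{3/4}\big),\qquad H=h-2N\partial_Vh .$$
Both $D$ and $V$ have finite variation. The product rule and \eqref{NdV} give, up to a $\Q$-martingale,
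$$dH=4\psi(|D|/\eps)\,\chi''\big(V/|D|^{3/4}\big)dK^++\Big[\big(\partial_Dh-2N\partial^2_{DV}h\big)\dot D-2\nu\,\partial_Vh\Big]dt .$$
Uniformly in $\eps$, for $|D|\le1$,
$$|H|\le C|D|^{1/2},\qquad|\partial_Dh|+|N\partial^2_{DV}h|+|\partial_Vh|\le C|D|^{-1/2},$$
and $|V|\le C|D|^{3/4}$ on the support of $h$. Before $\tau$, the square bracket is thus bounded by $C\eta^{1/4}+C|X|^{-1/2}\1_{\{|X|\le\eta\}}$. By \eqref{basic}, its expected time integral is at most $C\eta^{1/4}$. Letting $\eps\downarrow0$, we obtain
$$\E^\Q\int_0^\tau\1_{\{D\ne0,\ |V|\le|D|^{3/4}\}}dK^+\le C\,\E^\Q\int_0^\tau\1_{\{D\ne0,\ |V|>|D|^{3/4}\}}dK^++C\eta^{1/4}.$$
Together with \eqref{large}, this completes the proof.
\end{proof}

\section{Non-existence of strong solutions}\label{sec:non}

\subsection{Solutions do not merge}
In this subsection we assume only $(\mathcal H)$ and $\beta\equiv0$. For $z\in\R^2$, let $\P_z$ be the law of $(Z,W)$ started from $z$ at time $0$. Let $\P_{z,z'}$ be the law of two solutions started from $z$ and $z'$, conditionally independent given $W$.

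\begin{Lemma}\label{lem:area}
For $t\le T$ and Borel functions $f,\Gamma\ge0$,
$$\int_{\R^2}\E_z\big[f(Z_t)\,\Gamma(W)\,e^{-2\kappa(L_t-L_0)}\big]dz\le e^{\kappa T}\,\E[\Gamma(W)]\int_{\R^2}f(z)\,dz .$$
\end{Lemma}

\begin{proof}
We may assume that $\Gamma$ depends only on $W|_{[0,t]}$. Let $\mathbb M$ be the $\sigma$-finite measure under which $Z_0$ has Lebesgue distribution, $X$ is a Brownian motion, and $L-L_0$ is its local time. Put $\hat Z_u=Z_{t-u}$. Brownian motion is reversible for Lebesgue measure, and Lebesgue measure in $l$ is translation invariant. So, under $\mathbb M$, $\hat Z_0$ has Lebesgue distribution, $\hat X$ is a Brownian motion, and $\hat L_0-\hat L$ is its local time.

Write $b_u=b(u,Z_u)$ and $\hat b_u=b_{t-u}$, and set
$$\mathcal E=\exp\Big(\int_0^tb\,dX-\frac12\int_0^tb^2du\Big),\qquad\hat{\mathcal E}=\exp\Big(-\int_0^t\hat b\,d\hat X-\frac12\int_0^t\hat b^2du\Big).$$
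For a smooth drift, comparing forward and backward Riemann sums gives
$$-\int_0^t\hat b\,d\hat X-\int_0^tb\,dX=\int_0^t\partial_xb(u,Z_u)\,du.$$
Mollifications $b_k$ of $b$ satisfy $|\partial_xb_k|\le\kappa+2\kappa\varphi_k(x)$, where $\varphi_k$ is an approximate identity. They converge boundedly to $b$ off $\{x=0\}$. Hence both stochastic integrals converge in measure on sets of finite $\mathbb M$-measure, and $\int_0^t\varphi_k(X)du\to L_t-L_0$. It follows that
$$\mathcal E\,e^{-2\kappa(L_t-L_0)}\le e^{\kappa T}\hat{\mathcal E}.$$

Let $W=X-X_0-\int b\,du$. Under $\mathcal E\cdot\mathbb M$, the pair $(Z,W)$ has distribution $\int\P_z\,dz$. Under $\hat{\mathcal E}\cdot\mathbb M$, the variable $Z_t=\hat Z_0$ has Lebesgue distribution. Given $Z_t$, the process
$$W_{t-u}-W_t=\hat X_u-\hat X_0+\int_0^u\hat b$$
is then a Brownian motion, by Girsanov's theorem, and so is $W|_{[0,t]}$. The lemma follows.
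\end{proof}

\begin{Proposition}\label{pr:merge}
Fix $z\in\R^2$.

\noindent a) For almost every $z'$, we have $\int_0^T\1_{\{X'_t=0\}}dL_t=0$, $\P_{z,z'}$-almost surely.

\noindent b) The law of $(Z,Z')$ under $\P_{z,z'}$ is weakly continuous in $z'$.
\end{Proposition}

\begin{proof}
a) Choose the conditional laws $\P_{z'}(\cdot\,|W)$ jointly measurable. By Lemma \ref{lem:area}, for almost every $W$, for all rational $t,r$ and all integers $k$,
$$\int_{|z'|\le k}\P_{z'}\big(|X'_t|<r,\ L'_t<k\ \big|\,W\big)\,dz'\le C_k\,r .$$
The event is defined by strict inequalities and the paths are continuous, so Fatou's lemma extends this bound to all $t\in[0,T]$. Hence, for almost every $W$,
$$\int\P_{z'}(X'_t=0\,|\,W)\,dz'=0\qquad\text{simultaneously for all }t.$$
Integrate against $dL_t$, then use conditional independence and Fubini's theorem.

b) Let $z_k=(x_k,l_k)\to z'$. On Wiener space, with coordinate process $B$, put $X^k=x_k+B$. Let $L^k-l_k$ be the local time of $B$ at $-x_k$, and let $W^k=B-\int b(u,X^k,L^k)\,du$. These processes converge uniformly almost surely, and the Girsanov densities converge in $L^1$. So $\P_{z_k}\to\P_{z'}$ weakly.

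For bounded continuous $F_1,F_2$ we have
$$\E_{z,z_k}[F_1(Z)F_2(Z')]=\E_{z_k}[\Gamma(W)F_2(Z')],\qquad\Gamma(W)=\E_z[F_1(Z)|W].$$
The law of $W$ does not depend on $k$. We may therefore approximate $\Gamma$ in $L^1$ by bounded continuous functions and pass to the limit.
\end{proof}

\subsection{Proof of Theorem \ref{th:non}}
\begin{proof}
\textbf{Step 1: part b).} We use the notation of Section \ref{sec:sep}, with $z=(0,l_0)$. Choose $z'=(x',l')$ as in that section, and such that Proposition \ref{pr:merge} a) holds. Then $\1_{\{D=0\}}dL=0$.

Apply Lemma \ref{lem:sign} to $N=X^+-Y^+$ and $f=\1_{\{0\}}$. It gives $\1_{\{D=0\}}dN=0$. The singular part of the finite variation part of $dN$ is $\frac12dL-dK^+$, so $\1_{\{D=0\}}dK^+=0$. By \eqref{Y} and Proposition \ref{pr:sep},
$$\E^\Q Y^+_\tau=\E^\Q K^+_\tau\le\omega(\eta).$$

For $r\ge2\eta$, let $\mathcal O_{r,\eta}$ be the event that, for some $t<s_1^2$, we have $X_t>r$ and
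$$|X|<s_1,\qquad L<l_0+s_1,\qquad|D|+|V|<\eta\qquad\text{on }[0,t].$$
On this event $\sup_{[0,\tau]}Y^+\ge r/2$. As $Y^+$ is a $\Q$-submartingale, Doob's inequality and \eqref{basic} give
$$\P_{z,z'}(\mathcal O_{r,\eta})\le C\big(\omega(\eta)/r\big)^{1/2}.$$
The set $\mathcal O_{r,\eta}$ is open in path space, and admissible points $z'$ accumulate at $z$. By Proposition \ref{pr:merge} b), the same bound holds for $\P_{z,z}$. Since $\omega(0+)=0$, the event $\bigcap_\eta\mathcal O_{r,\eta}$ is $\P_{z,z}$-null for every $r>0$.

Almost surely, $X$ takes positive values immediately after time $0$. So if $Z=Z'$ on some interval $[0,h]$, then $\bigcap_\eta\mathcal O_{r,\eta}$ occurs for some rational $r>0$. This proves the first assertion. The second is equivalent to it, because the conditional probability that two conditionally independent copies coincide is the sum of the squared masses of the atoms.

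\textbf{Step 2: part a).} Suppose that $Z$ is a strong solution from $(0,x_0,l_0)$. Choose $l_*\in(l_0\vee l_1,l_2)$ and let $\sigma$ be the hitting time of $l_*$ by $L$. By \eqref{tanaka}, under an equivalent measure $|X|$ is a reflecting Brownian motion with regulator $L-l_0$. Hence the event $\{t_1<\sigma<t_2\}$ has positive probability, and $X_\sigma=0$ on it.

The increments of $W$ after $\sigma$ are independent of the past. Freezing a typical past, we obtain $t_*\in(t_1,t_2)$ and a strong solution from $(t_*,0,l_*)$. On $[t_*,t_2]$, and until $L$ reaches $l_2$, it solves \eqref{E} with the data
$$\tilde\beta\equiv0,\qquad\tilde b(t,x,l)=b(t,x,l\wedge l_2).$$
After $L$ has reached $l_2$, this modified equation has a bounded Borel drift depending only on $(t,x)$. Such equations are strongly solvable \cite{Z}. So the modified equation has a strong solution on $[t_*,t_2]$, and its conditionally independent copies coincide. This contradicts part b). Finally, pathwise uniqueness must fail, by the Yamada--Watanabe theorem.
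\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
In a) and b), sufficiency follows from Theorems \ref{th:skew} and \ref{th:div}. For necessity, let $\beta=0$; we check $(\mathcal N)$.

In a), take $c_\pm=c$ and $m_\pm=\phi'$, on an interval where $\phi'\ne0$.

In b), suppose that $\partial_lb$ does not vanish identically on a given ray. There is then a least $k$ such that $\partial_x^k\partial_lb$ does not vanish identically at $x=0$ on that side. This derivative is nonzero on a dense open set of $(t,l)$. Near each such point, $\partial_lb=|x|^km$ with $m$ smooth and nonzero, and $\mathcal I(x^k)<\infty$. On a ray where $\partial_lb\equiv0$, take $c=0$ and $m=1$. Two dense open sets intersect, so $(\mathcal N)$ holds.

In c), weak existence and uniqueness follow from Girsanov's theorem, since Brownian local time has Gaussian tails. A strong solution, continued with drift $1$ after $L$ reaches $1$, would be a strong solution for $b=l\wedge1$. This drift satisfies $(\mathcal H)$ and $(\mathcal N)$, with $c_\pm=m_\pm=1$.
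\end{proof}

\section{On optimal controls adapted to the noise}\label{sec:control}

\textbf{Proof of Theorem \ref{th:control}.}
\begin{proof}
Let $F=e^G$, and let $p_u$ be the density of $|W_u|$. For $t<T$ and $x,l\ge0$, put
$$h(t,x,l)=F(l)\int_0^xp_{T-t}(y)\,dy+\int_0^\infty F(l+y)\,p_{T-t}(x+y)\,dy,\qquad U=\log h .$$
Then $\partial_th+\frac12\partial_x^2h=0$, and $h\to F(l)$ as $t\uparrow T$. An integration by parts gives
$$\partial_xh=-\int_0^\infty F'(l+y)\,p_{T-t}(x+y)\,dy .$$
Hence $|\partial_xU|\le M$, and $U$ solves an HJB equation with the local-time Kirchhoff condition of \cite{O}:
\begin{equation}\label{HJB}
\partial_tU+\tfrac12\partial^2_xU+\tfrac12(\partial_xU)^2=0,\qquad\partial_lU(t,0,l)+\partial_xU(t,0,l)=0 .
\end{equation}
Let $b^*(t,x,l)=\sgn(x)\,\partial_xU(t,|x|,l)$. Applying It\^o's formula to $U(t,|X|,L)$, we get for every weak control
\begin{equation}\label{verif}
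J(a)=U(0,|x_0|,0)-\frac12\,\E\int_0^T\big(a_t-b^*(t,X_t,L_t)\big)^2dt .
\end{equation}

By Girsanov's theorem the feedback $b^*$ has a weak solution, which is therefore optimal. Sampling this feedback at the times $jT/k$, and holding it constant in between, gives strong controls. The corresponding laws of $X$ have densities with respect to Wiener measure that are bounded in $L^2$. Under Wiener measure, the integral in \eqref{verif} tends to $0$ boundedly as $k\to\infty$. So the two suprema are equal. By \eqref{verif}, an optimal strong control exists if and only if \eqref{E}, with $b=b^*$ and $\beta=0$, has a strong solution.

Let $T'<T$. Since $e^{-My}\le F(l+y)/F(l)\le e^{My}$, for $t\le T'$ we have $h\ge F(l)/C$, and the derivatives of $h$ up to order three are $O(F(l))$. So $U$ has bounded derivatives of orders one to three, and $b^*$ satisfies $(\mathcal H)$ on $[0,T']$.

If $G$ is affine, $b^*$ does not depend on $l$. Theorem \ref{th:div} gives a strong solution on each $[0,T']$, and hence on $[0,T]$ by continuity.

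If $G$ is not affine, then $U(t,0,\cdot)$ is not affine for $t$ close to $T$. By \eqref{HJB},
$$\partial_l\partial_xU(t,0,l)=-\partial_l^2U(t,0,l)\ne0$$
at some point with $0<t<T$ and $l>0$. Near that point $(\mathcal N)$ holds, with $c_\pm=1$ and $m_\pm=\pm\partial_l\partial_xU$. Theorem \ref{th:non} a), applied on $[0,T']$ with $t<T'<T$, excludes a strong solution.
\end{proof}

\appendix
\section{Two analysis tools}

\begin{Lemma}\label{lem:sign}
Let $D$ be a continuous adapted process of finite variation, and let $N$ be a continuous semimartingale with $|N|\le C|D|$. Let $f:\R\to\R$ be constant on $(-\infty,0)$ and on $(0,\infty)$, with any value at $0$. Then $d\big(f(D)N\big)=f(D)\,dN$.
\end{Lemma}

\begin{proof}
Take $f_1\in\mathcal C^1$ equal to $f$ at $0$ and outside $[-1,1]$, and let $f_\eps(x)=f_1(x/\eps)$. Then $f_\eps\to f$ pointwise and boundedly. In the product rule for $f_\eps(D)N$, the term $\int Nf'_\eps(D)\,dD$ is bounded by $C\int\1_{\{0<|D|\le\eps\}}|dD|$, which tends to $0$. The other terms converge by dominated convergence.
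\end{proof}

\begin{Lemma}\label{lem:log}
Let $\kappa,\kappa_1\ge1$, $0<s_1\le1/(4\kappa_1)$ and $\Lambda\ge2$. Let $y:(0,\infty)\to[0,\infty)$ be continuous, with $y(s)/s^2$ nondecreasing and bounded by $\Lambda$. Put $q=e^{-\kappa s^2}\big(|1-y|-\kappa_1sy\big)^+$. Then, for all $A,B>0$,
$$\int_0^{s_1}\max\big(-A,\ B\log q(s)\big)\frac{ds}{s^2}\ge-C\,(A+B\log\Lambda),$$
where $C$ depends only on $\kappa$, $\kappa_1$ and $s_1$.
\end{Lemma}

\begin{proof}
The factor $e^{-\kappa s^2}$ costs at most $B\kappa s_1$, so we drop it. The case $y\equiv0$ is then trivial. Otherwise $y(s_0)=1$ for some $s_0\ge\Lambda^{-1/2}$. Put
$$w=1/s,\qquad w_0=1/s_0,\qquad w_1=1/s_1,\qquad\lambda=s/s_0=w_0/w.$$
The measure $ds/s^2$ becomes $dw$ on $[w_1,\infty)$.

We have $y\le\lambda^2\le1$ for $s\le s_0$, and $y\ge\lambda^2\ge1$ for $s\ge s_0$. For $s\le s_1$, the map $y\mapsto|1-y|-\kappa_1sy$ decreases on $[0,1]$ and increases on $[1,\infty)$. Therefore, for $w\ne w_0$,
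$$|1-y|-\kappa_1sy\ge|1-\lambda^2|\,(1-\xi),\qquad\xi=\frac{\kappa_1w_0^2}{w\,|w^2-w_0^2|}.$$

Let $\mathcal B=\{w\ge w_1:\xi>\frac12\}$. On $\mathcal B$ we have $|w^2/w_0^2-1|<2\kappa_1/w\le\frac12$. Hence $\frac23\le\lambda^2\le2$ and $|w-w_0|\le3\kappa_1$ there. On this set, of measure at most $6\kappa_1$, we bound the integrand below by $-A$. Outside $\mathcal B$ we use $\log q\ge\log|1-\lambda^2|-2\xi$.

We have $\xi\le\kappa_1(1/w+1/|w-w_0|)$, and $\xi\le2\kappa_1w_0^2/w^3$ for $w\ge2w_0$. So
$$\int_{w_1}^\infty\min(\xi,1)\,dw\le C\log(2+w_0).$$
Next,
$$\int_0^\infty\log\big|1-w_0^2/w^2\big|\,dw=0,$$
because the primitive $(w+w_0)\log(w+w_0)+(w-w_0)\log|w-w_0|-2w\log w$ vanishes at $0$ and at $\infty$. This integrand is nonpositive on $\mathcal B$, and its integral over $(0,w_1)$ is at most $C\log(2+w_0)$. Hence its integral over $[w_1,\infty)\setminus\mathcal B$ is at least $-C\log(2+w_0)$. Since $w_0\le\Lambda^{1/2}$, the proof is complete.
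\end{proof}

\end{document}
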